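\documentclass[a4paper,oneside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\epsilon\varepsilon
\renewcommand\phi\varphi
\renewcommand\geq\geqslant
\renewcommand\leq\leqslant

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmq}{Remark}[section]

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Asymptotics of the best constant in the HWI inequality on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade and Fathi proved the HWI inequality $H\leq \sqrt2\,W_c\sqrt I$ on discrete cycles. We show that the best constant valid for all cycles lies in $(1/2,1/\sqrt3\,]$. On the $d$-dimensional discrete torus, with their cost summed over the coordinates, we show that the best constant valid for all side lengths is
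$$1-\sqrt{\frac{\log (d\log d)}{2d}}+O\left(\frac{1}{\sqrt{d\log d}}\right)\qquad\text{as } d\to\infty .$$
The same expansion holds for the Otto--Villani inequality on $\R^d/\Z^d$. The lower bound comes from thin spherical shells around random points. The continuous upper bound holds on every closed $d$-dimensional manifold with nonnegative Ricci curvature.
\end{abstract}

\section{Introduction}

Let $M$ be a closed Riemannian manifold (compact, connected and without boundary) with normalized volume $\mu$. When the Ricci curvature is nonnegative, the HWI inequality of Otto and Villani \cite{OV} controls the relative entropy of a probability measure $\nu$ by its quadratic Wasserstein distance to $\mu$ and its Fisher information:
\begin{equation}\label{eq:OV}
H(\nu|\mu)\leq W_2(\nu,\mu)\sqrt{I(\nu|\mu)}.
\end{equation}
Using a coupling argument due to Wu \cite{Wu}, Courtade and Fathi \cite{CF} obtained a counterpart for the uniform measure on the cycle $\Z/N\Z$, namely
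\begin{equation}\label{eq:CF}
H(\nu|\mu)\leq \sqrt2\,W_c(\nu,\mu)\sqrt{I(\nu|\mu)},
\end{equation}
where $W_c^2$ is the optimal transport cost when a displacement of length $v$ costs $v+v^2$. The purpose of this work is to find out how far the constants in these two inequalities can be lowered.

Write $C(M)$ for the best constant in front of the right-hand side of \eqref{eq:OV}, and $C_d=C(\R^d/\Z^d)$. Write $K_d$ for the best constant in \eqref{eq:CF} on $(\Z/N\Z)^d$ that is valid for all $N$, the cost and the Fisher information being summed over the coordinates. In the case $d=1$ considered in \cite{CF}, we prove that $1/2<K_1\leq 1/\sqrt3$. Our main result is that, as $d\to\infty$, both $K_d$ and $C_d$ are equal to
\begin{equation}\label{eq:main}
1-\theta_d+O\left(\frac{1}{\sqrt{d\log d}}\right),\qquad\text{where }\ \theta_d:=\sqrt{\frac{\log(d\log d)}{2d}} .
\end{equation}
The upper bound in \eqref{eq:main} holds for $C(M)$, uniformly over closed $d$-dimensional manifolds with nonnegative Ricci curvature. So in large dimension the constant in \eqref{eq:OV} is not sharp on any such manifold, and the flat torus is the worst case up to the error term. Unlike logarithmic Sobolev constants, $K_d$ and $C_d$ are not determined by a single factor: they tend to $1$, although they are below $0.58$ for $d=1$.

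Several refinements of HWI inequalities are known. The Gaussian case is studied in \cite{BGRS}, and dimensional versions were proved by Erbar, Kuwada and Sturm \cite{EKS} and by Bolley, Gentil and Guillin \cite{BGG}. The closest to our problem is the bound $H\leq d\log(1+W_2\sqrt I/d)$ of \cite{EKS}, whose two-measure form is one of our tools. By itself it does not lower the constant, since it agrees with \eqref{eq:OV} to first order at the origin. The Sobolev--Kantorovich inequalities of \cite{CO,Led,BSW} interpolate between similar quantities, but without sharp constants. On graphs, HWI inequalities for other transport costs were derived from displacement convexity in \cite{EM,GRST}. We do not know of earlier work on the behavior of the best constant with the dimension.

The rate $\theta_d$ results from two competing losses. Informally, a density of height $e^\ell$ loses $\ell^2/(2d)$ in \eqref{eq:OV} because the dimension is finite, which is the effect captured in \cite{EKS}. It also loses $\frac12\log \ell$ for a reason unrelated to the dimension. The sum of the two, divided by $\ell$, is smallest for $\ell$ close to $d\theta_d$. In Section \ref{sec:lower} we build a measure on the flat torus that loses no more than this. In Section \ref{sec:upper} we show that both losses are unavoidable, by stopping the optimal transport at a random time. Section \ref{sec:discrete} treats the discrete torus, where we also prove that \eqref{eq:OV} holds as it stands, with $W_2$ in place of $W_c$, in every dimension.

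\section{The flat torus}\label{sec:lower}

For a probability measure $\nu=\rho\mu$ on a closed manifold $M$, we set
$$H(\nu|\mu)=\int\rho\log\rho\,d\mu,\qquad I(\nu|\mu)=4\int|\nabla\sqrt\rho|^2d\mu,$$
with $I=+\infty$ if $\sqrt\rho\notin H^1(M)$. The constant $C(M)$ is the supremum of $H/(W_2\sqrt I)$ over all $\nu\neq\mu$ with finite Fisher information. It does not change when the metric is rescaled. The supremum may be restricted to smooth positive densities: if $\sqrt\rho$ is approximated in $H^1$ by smooth positive functions of unit $L^2$ norm, then $I$ and $W_2$ converge, while $H$ is lower semicontinuous.

Throughout the paper, the constants in $O(\cdot)$ are absolute, and
$$w:=(d\log d)^{1/4}.$$
Thus $d\theta_d^2=2\log w$, we have $d\theta_d\sim w^2/\sqrt2$, and the error term in \eqref{eq:main} is $O(w^{-2})$.

\begin{thm}\label{thm:lower}
As $d\to\infty$, we have $C_d\geq 1-\theta_d-O(w^{-2})$.
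\end{thm}

\begin{proof}
Given points $x_1,\dots,x_n$ in $\T^d=\R^d/\Z^d$, let $r$ be the radius of a Euclidean ball of volume $1/n$. For $R<1/2$, let $\beta_R$ be the average of the uniform probability measures on the balls $B(x_j,R)$. By Lemma \ref{lem:points} below, we can choose $n$ and the points so that $r<1/4$ and
\begin{equation}\label{eq:points}
W_2(\beta_r,\mu)\leq 3r/d .
\end{equation}

Let $\ell=d\theta_d$, and take $d$ large enough that $\ell>w$. Let $S$ be a random variable with density
$$\phi(s)=\frac1w\cos^2\left(\frac{\pi(s-\ell)}{2w}\right),\qquad |s-\ell|\leq w,$$
for which $\int(\phi')^2/\phi=\pi^2/w^2$. Let $J$ be uniform on $\{1,\dots,n\}$ and $\Theta$ uniform on the unit sphere, with $S,J,\Theta$ independent. Our example is the law $\nu$ of
$$x_J+re^{-S/d}\,\Theta .$$
A ball of radius $re^{-s/d}$ has volume $e^{-s}/n$. Hence the density of $\nu$ is $\rho=\sum_j\rho_j$, where $\rho_j(y)=e^s\phi(s)$ when $|y-x_j|=re^{-s/d}$.

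Since $\rho\geq\rho_j$, and since $S$ takes values in an interval of length $2w$,
\begin{equation}\label{eq:exH}
H(\nu|\mu)\geq\sum_j\int\rho_j\log\rho_j\,d\mu=\E[S+\log\phi(S)]\geq\ell-\log(2w).
\end{equation}

The Fisher information is subadditive in the density, and the gradient of $s$ as a function of $y$ has norm $(d/r)e^{s/d}$. Therefore
$$I(\nu|\mu)\leq\frac{d^2}{r^2}\int e^{2s/d}\left(\phi+2\phi'+\frac{(\phi')^2}{\phi}\right)ds .$$
The middle term is negative, by integration by parts. As $\phi$ is symmetric about $\ell$, we get
\begin{equation}\label{eq:exI}
I(\nu|\mu)\leq\frac{d^2}{r^2}e^{2\ell/d}\left(\cosh\frac{2w}{d}+e^{2w/d}\frac{\pi^2}{w^2}\right)=\frac{d^2}{r^2}e^{2\ell/d}\big(1+O(w^{-2})\big).
\end{equation}

To bound the distance, note that $\beta_r$ is the law of $x_J+re^{-S'/d}\Theta$, with $S'$ an independent standard exponential variable. Comparing both $\nu$ and $\beta_r$ with the law of $x_J+r\Theta$ and using \eqref{eq:points}, we find
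$$\frac dr\,W_2(\nu,\mu)\leq\big\|d(1-e^{-S/d})\big\|_{L^2}+\sqrt2+3 .$$
The nonnegative variable $d(1-e^{-S/d})$ is a concave and $1$-Lipschitz function of $S$. So its mean is at most $L:=d(1-e^{-\ell/d})$, and its variance is at most $w^2$. Since $L\sim\ell\sim w^2/\sqrt2$, its $L^2$ norm is at most $L+O(1)$. Together with \eqref{eq:exI}, this gives
$$W_2(\nu,\mu)\sqrt{I(\nu|\mu)}\leq d(e^{\ell/d}-1)+O(1)=\ell+\frac{\ell^2}{2d}+O(1)=\ell+\log w+O(1).$$
By \eqref{eq:exH}, we conclude that $C_d\geq1-(2\log w+O(1))/\ell=1-\theta_d-O(w^{-2})$.
\end{proof}

It remains to choose the centers. We take them at random, and estimate the distance by smoothing the empirical measure and solving a continuity equation. This strategy comes from the random matching problem \cite{AST}.

\begin{lem}\label{lem:points}
Let $d\geq8$. For all sufficiently large $n$, there are points $x_1,\dots,x_n\in\T^d$ such that \eqref{eq:points} holds.
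\end{lem}

\begin{proof}
Take the points independent and uniform, with $n$ so large that $r<1/4$. For $r\leq R\leq1/4$ and $y\in\T^d$, let $A$ be the set of indices $j$ such that $y\in B(x_j,R)$. The density of $\beta_R$ at $y$ is $|A|(r/R)^d$.

For fixed centers, $\beta_R$ is the law of $x_J+RV$ with $V$ uniform in the unit ball. Hence $\partial_R\beta_R+\operatorname{div}(v_R\beta_R)=0$ in the weak sense, where $v_R(y)$ is the average of the vectors $(y-x_j)/R$ over $j\in A$, and is zero if $A$ is empty. Conditionally on $A$, these vectors are independent, centered and of norm at most $1$. So $\E[|A|\,|v_R(y)|^2]\leq1$, and
$$\E\int|v_R|^2d\beta_R\leq(r/R)^d .$$
The Benamou--Brenier formula \cite{BB} then yields
$$\E\,W_2(\beta_r,\beta_{1/4})\leq\E\int_r^{1/4}\|v_R\|_{L^2(\beta_R)}\,dR\leq\int_r^\infty(r/R)^{d/2}dR=\frac{2r}{d-2}.$$

At each point, the density of $\beta_{1/4}$ has mean $1$ and variance at most $(4r)^d$. Since $W_2^2$ is at most the squared diameter times the total variation distance, we have $\E\,W_2(\beta_{1/4},\mu)\leq\sqrt d\,(4r)^{d/4}$. For fixed $d\geq 8$, this is $o(r)$ as $n\to\infty$. As $2/(d-2)<3/d$, the bound \eqref{eq:points} holds in expectation for large $n$, and hence for some choice of the points.
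\end{proof}

\section{Manifolds with nonnegative Ricci curvature}\label{sec:upper}

We now show that the example of Section \ref{sec:lower} is optimal up to the error term, even among all closed manifolds with nonnegative Ricci curvature.

\begin{thm}\label{thm:upper}
As $d\to\infty$, uniformly over closed $d$-dimensional Riemannian manifolds $M$ with nonnegative Ricci curvature,
$$C(M)\leq1-\theta_d+O(w^{-2}).$$
\end{thm}

\subsection{Stopping the transport at a random time}

We shall work with measures of arbitrary mass. Let $g,q$ be bounded nonnegative functions on $M$ with the same integral $m>0$, and assume that $\sqrt g$ is Lipschitz. We write $\Ent(g)=\int g\log g\,d\mu$ and $I(g)=4\int|\nabla\sqrt g|^2d\mu$, and we write $W_2(g,q)^2$ for the quadratic transport cost between $g\mu$ and $q\mu$. The curvature assumption enters through two known results.

\begin{enumerate}
\item The dimensional HWI inequality \cite[Section 3.4]{EKS}, applied to the probability densities $g/m$ and $q/m$, reads
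\begin{equation}\label{eq:EKS}
\exp\left(\frac{\Ent(g)-\Ent(q)}{md}\right)\leq1+\frac{W_2(g,q)\sqrt{I(g)}}{md}.
\end{equation}

\item Let $(g_\sigma)_{0\leq\sigma\leq1}$ be the densities along the Wasserstein geodesic from $g_0=q$ to $g_1=g$. By \cite{CMS}, almost every transport path $(z_\sigma)$ satisfies
$$g_\sigma(z_\sigma)^{-1/d}\geq(1-\sigma)q(z_0)^{-1/d}+\sigma g(z_1)^{-1/d},$$
and hence $g_\sigma(z_\sigma)\leq q(z_0)^{1-\sigma}g(z_1)^\sigma$. It follows that $\Ent(g_\sigma)\leq(1-\sigma)\Ent(q)+\sigma\Ent(g)$, and that
\begin{equation}\label{eq:sup}
q\leq1\ \text{ and }\ g\leq e^L\quad\Longrightarrow\quad g_\sigma\leq e^{\sigma L}.
\end{equation}
\end{enumerate}

Set $\delta=1/w$, $a=1-\delta/2$ and $\kappa=(a^2+\delta^2/4)^{1/2}$. Let $\sigma$ be a random time with finitely many values in $[0,\delta]$ and with mean $\delta/2$, and let $\bar g=\E[g_\sigma]$. By convexity of the transport cost,
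$$W_2(g,\bar g)^2\leq\E[(1-\sigma)^2]\,W_2(g,q)^2\leq\kappa^2W_2(g,q)^2 .$$
We apply \eqref{eq:EKS} to $g$ and $\bar g$. Since $e^x-1\geq(1+\lambda)x-\lambda^2/2$ for $x\in\R$ and $\lambda\geq0$, we get
\begin{equation}\label{eq:stop}
\kappa\,W_2(g,q)\sqrt{I(g)}\geq(1+\lambda)\big(\Ent(g)-\Ent(\bar g)\big)-\frac{md\lambda^2}{2}\qquad\text{for all }\lambda\geq0 .
\end{equation}

The reason to randomize is the following. Compared with stopping at time $\delta/2$, it costs only a factor $\kappa/a=1+O(\delta^2)$. On the other hand, if $g$ has height about $e^{kw}$, then the bound \eqref{eq:sup} runs through $k$ orders of magnitude as $\sigma$ ranges over $[0,\delta]$, and mixing them improves the bound on the entropy by $\log k$ per unit mass. To exploit this, we cut the density into pieces on which its logarithm varies by about $w$.

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\eta(x)=x\log x-x+1$, and let $h_2$ be the binary entropy function. Let $c$ be the absolute constant of Lemma \ref{lem:eta} below. Fix an absolute constant $B\geq5$ such that
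\begin{equation}\label{eq:B}
2h_2(p)\leq c/8+(B-2)p\qquad\text{for }0\leq p\leq1,
\end{equation}
and then an integer $k_0\geq e^{B+7}$. Finally, set
$$G=\log w-B-6,\qquad\epsilon=\sqrt{2G/d}=\theta_d-O(w^{-2}).$$
Since $\epsilon=o(\delta)$ and $\epsilon d\sim w^2/\sqrt2$, we may assume that $d$ is so large that $G>0$, $\epsilon\leq c\delta/(2k_0)$ and $\epsilon d\geq w^2/2$. We shall prove that, for $\nu=\rho\mu$ with $\rho=e^f$ smooth and positive,
\begin{equation}\label{eq:goal}
(1+\epsilon)H(\nu|\mu)\leq\big(1+O(\delta^2)\big)W_2(\nu,\mu)\sqrt{I(\nu|\mu)} .
\end{equation}
As $\epsilon^2=o(\delta^2)$, this implies the theorem.

\medskip\noindent\emph{Step 1: cutting the density.}
For $k\in\Z$, let
$$\chi_k=\cos\left(\tfrac\pi2(\delta f-k)\right)\mathbf 1_{\{|\delta f-k|\leq1\}},\qquad\text{and let}\quad\chi_*=\Big(\sum_{k<k_0}\chi_k^2\Big)^{1/2}.$$
From now on, sums over $k$ run over the symbol $*$ and the finitely many integers $k\geq k_0$ for which $\chi_k$ is not identically zero. These functions are Lipschitz, at most two of them are nonzero at any point, and
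$$\sum_k\chi_k^2=1,\qquad\sum_k|\nabla\chi_k|^2\leq\frac{\pi^2\delta^2}{4}|\nabla f|^2\quad\text{a.e.}$$
Set $\rho_k=\chi_k^2\rho$. Expanding the squares, as in the IMS localization formula \cite{Sim}, gives
$$\sum_kI(\rho_k)=I(\rho)+4\int\rho\sum_k|\nabla\chi_k|^2d\mu\leq(1+\pi^2\delta^2)I(\nu|\mu).$$

Let $\Pi$ be an optimal coupling of $\nu$ and $\mu$, and let $q_k\mu$ be the second marginal of $\chi_k(x)^2\,\Pi(dx,dy)$. Then $q_k\leq1$ and $\sum_kW_2(\rho_k,q_k)^2\leq W_2(\nu,\mu)^2$. With $A_k=\kappa W_2(\rho_k,q_k)\sqrt{I(\rho_k)}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:sumA}
\sum_kA_k\leq a\big(1+O(\delta^2)\big)W_2(\nu,\mu)\sqrt{I(\nu|\mu)} .
\end{equation}
We shall bound each $A_k$ from below in terms of
$$m_k=\int\rho_k\,d\mu,\qquad F_k=\int\rho_kf\,d\mu,\qquad R_k=-\int\rho_k\log\chi_k^2\,d\mu\geq0 .$$
Note that $\Ent(\rho_k)=F_k-R_k$ and $\sum_kF_k=H(\nu|\mu)$.

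\medskip\noindent\emph{Step 2: the high pieces.}
We claim that for $k\geq k_0$,
\begin{equation}\label{eq:high}
A_k\geq a(1+\epsilon)F_k+Bm_k-2R_k .
\end{equation}
We use \eqref{eq:stop} with $g=\rho_k$, $q=q_k$, and $\sigma$ uniform on the $k+2$ times $j\delta/(k+1)$, $0\leq j\leq k+1$. Let $u_j$ be the density at the $j$-th time. Since $\rho_k\leq e^{(k+1)w}$, we have $u_j\leq e^j$ by \eqref{eq:sup}. Hence $U_j:=u_0+\dots+u_j\leq e^{j+1}$. With $U_{-1}=0$, convexity of $x\log x$ gives
$$U_j\log U_j-U_{j-1}\log U_{j-1}\leq u_j(1+\log U_j)\leq(j+2)u_j .$$
We sum over $j$ and integrate. As $\bar g=U_{k+1}/(k+2)$, we obtain
$$\Ent(\bar g)\leq m_k\left(\frac{k+5}{2}-\log(k+2)\right)\leq\frac\delta2F_k+m_k(3-\log k),$$
where we used $\delta F_k\geq(k-1)m_k$. Therefore
$$\Ent(\rho_k)-\Ent(\bar g)\geq aF_k+m_k(\log k-3)-R_k .$$

Now let $0\leq\lambda\leq\epsilon$. We have $\log k\geq3$, $0\leq F_k\leq(k+1)wm_k$ and $\epsilon w\leq1$. So \eqref{eq:stop} gives
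$$A_k\geq a(1+\epsilon)F_k-2R_k+m_k\left(\log k-4-(\epsilon-\lambda)kw-\frac{d\lambda^2}{2}\right).$$
Choose $\lambda=u\epsilon$ with $u=\min(1,kw/(\epsilon d))$. Then $(\epsilon-\lambda)kw+d\lambda^2/2=G(2u-u^2)$, and \eqref{eq:high} follows once we check that
\begin{equation}\label{eq:logk}
\log k\geq B+4+G(2u-u^2).
\end{equation}
If $u\leq e^{-G/4}$, then $G(2u-u^2)\leq 2Ge^{-G/4}\leq8/e<3$, and \eqref{eq:logk} holds by the choice of $k_0$. Otherwise, we use $k\geq u\epsilon d/w\geq uw/2$, which gives $\log k\geq\log u+G+B+5$. It is then enough that
$$1+\log u+G(1-u)^2\geq0 .$$
This is clear when $u\geq1/2$. When $e^{-G/4}<u<1/2$, it holds because $G(1-u)^2\geq G/4\geq-\log u$.

\medskip\noindent\emph{Step 3: the low piece.}
Let $m_+=1-m_*=\sum_{k\geq k_0}m_k$. Write $\cE(g)=\int\eta(g)\,d\mu\geq0$; on functions with integral $m_*$, we have $\cE=\Ent+m_+$. We use \eqref{eq:stop} with $g=\rho_*$, $q=q_*$, $\lambda=0$, and $\sigma$ uniform on $\{0,\delta\}$, so that $\bar g=(q_*+g_\delta)/2$.

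Since $\eta(x)\leq1-x$ on $[0,1]$, we have $\cE(q_*)\leq m_+$, and thus $\cE(g_\delta)\leq\delta\cE(\rho_*)+m_+$. Moreover $\rho_*\leq e^{k_0w}$, so $g_\delta\leq e^{k_0}$ by \eqref{eq:sup}. Lemma \ref{lem:eta} now gives
$$\cE(\bar g)\leq\left(\frac12-\frac c{k_0}\right)\cE(g_\delta)+m_+\leq\left(\frac12-\frac c{k_0}\right)\delta\,\cE(\rho_*)+2m_+ .$$
Hence $A_*\geq(a+c\delta/k_0)\cE(\rho_*)-2m_+$. As $\epsilon\leq c\delta/(2k_0)$ and $\cE(\rho_*)\geq F_*-R_*$, we obtain
\begin{equation}\label{eq:low}
A_*\geq a(1+\epsilon)F_*-2R_*-2m_++\frac{c\delta}{2k_0}\cE(\rho_*).
\end{equation}

\medskip\noindent\emph{Step 4: summing the pieces.}
Let $p=1-\chi_*^2$ and $\zeta=-\sum_k\chi_k^2\log\chi_k^2$. Adding \eqref{eq:high} and \eqref{eq:low}, we find
$$\sum_kA_k-a(1+\epsilon)H(\nu|\mu)\geq\int\left((B-2)p\rho+\frac{c\delta}{2k_0}\eta\big((1-p)\rho\big)-2\zeta\rho\right)d\mu .$$
We check that the integrand is nonnegative. Where $p=0$, we have $\zeta=0$. Where $p\geq1/2$, we have $2\zeta\leq2\log2\leq(B-2)p$. Where $0<p<1/2$, we have $\zeta=h_2(p)$ and $f\geq(k_0-1)w$, so that
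$$\eta\big((1-p)\rho\big)\geq\frac\rho2\big((k_0-1)w-2\big)\geq\frac{k_0w}{4}\rho ,$$
and \eqref{eq:B} applies. Together with \eqref{eq:sumA}, this proves \eqref{eq:goal}. \qed

\medskip
Here is the elementary estimate used in Step 3.

\begin{lem}\label{lem:eta}
There is an absolute constant $c\in(0,1/2]$ such that, for $k\geq1$, $0\leq x\leq e^k$ and $0\leq q\leq1$,
$$\eta\left(\frac{q+x}{2}\right)\leq\left(\frac12-\frac ck\right)\eta(x)+1-q .$$
\end{lem}

\begin{proof}
The function $\psi(x)=\frac12-\eta(\frac{1+x}2)/\eta(x)$ extends continuously to $[0,\infty)$, with $\psi(1)=1/4$. It is positive because $\eta$ is strictly convex and $\eta(1)=0$. Moreover $\psi(x)\log x\to\frac12\log2$ as $x\to\infty$. So $\psi(x)\max(1,\log x)$ is bounded below by a positive constant, which settles the case $q=1$. For general $q$, convexity gives
$$\eta\left(\tfrac{q+x}2\right)-\eta\left(\tfrac{1+x}2\right)\leq(1-q)\left(\eta\left(\tfrac x2\right)-\eta\left(\tfrac{1+x}2\right)\right)\leq(1-q)\left(\eta(0)-\eta\left(\tfrac12\right)\right),$$
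and the last expression is at most $1-q$.
\end{proof}

\section{The discrete torus}\label{sec:discrete}

In this section $\mu$ is the uniform measure on $(\Z/N\Z)^d$, with $N\geq2$. The Fisher information is $I(\nu|\mu)=\sum_{i=1}^dI_i(\nu)$, where
$$I_i(\nu)=\sum_x\big(\nu(x+e_i)-\nu(x)\big)\big(\log\nu(x+e_i)-\log\nu(x)\big).$$
It is infinite unless $\nu$ is everywhere positive, so we only consider positive $\nu$. We shall use the standard bound
\begin{equation}\label{eq:sqrt}
4\sum_x\big(\sqrt{\nu(x+e_i)}-\sqrt{\nu(x)}\big)^2\leq I_i(\nu).
\end{equation}
Given a coupling $(X,Y)$ of $\nu$ and $\mu$, let $V_i$ be the graph distance between $X_i$ and $Y_i$ on the cycle. Taking infima over couplings, we set
$$W_2(\nu,\mu)^2=\inf\E\sum_iV_i^2,\qquad W_c(\nu,\mu)^2=\inf\E\sum_i(V_i+V_i^2).$$
For $d=1$ these are the definitions of \cite{CF}. Recall that $K_d$ is the least constant such that $H\leq K_dW_c\sqrt I$ for all $N$ and all $\nu$.

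Examples on the flat torus can be transferred to this setting. Let $\rho$ be a smooth positive density on $\T^d$, and let $\nu_N(x)$ be proportional to $\rho(x/N)$. As $N\to\infty$, the quantities $H$, $N^2I$ and $W_2/N$ of $\nu_N$ converge to the entropy, Fisher information and Wasserstein distance of $\rho$. Since $W_2^2\leq W_c^2\leq W_2^2+\sqrt d\,W_2$, we deduce that
\begin{equation}\label{eq:KC}
K_d\geq C_d\qquad\text{for all }d\geq1 .
\end{equation}

\subsection{The HWI inequality with constant one}

\begin{thm}\label{thm:one}
For all $N\geq2$ and $d\geq1$, every probability measure $\nu$ on $(\Z/N\Z)^d$ satisfies
$$H(\nu|\mu)\leq W_2(\nu,\mu)\sqrt{I(\nu|\mu)} .$$
No constant smaller than $1$ is valid for all $N$ and $d$, even with $W_c$ in place of $W_2$.
\end{thm}

\begin{rmq}
The random walk with kernel $e^{-t}I_n(t)$ used in \cite{CF}, where $I_n$ is a modified Bessel function, dissipates entropy at rate $I/2$. Keeping track of this factor, the proof in \cite{CF} already gives $H\leq W_c\sqrt I$. The new points in Theorem \ref{thm:one} are the removal of the linear part of the cost and the optimality.
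\end{rmq}

We follow the scheme of \cite{Wu,CF}, but allow the smoothing kernel to be arbitrary. Let $h$ denote the Shannon entropy. For a probability measure $\omega$ on $\Z$, let $\nu*_i\omega$ be the law of $X+\xi e_i$, where $X\sim\nu$ and $\xi\sim\omega$ are independent. We call $\omega$ \emph{$s$-admissible} if
$$h(\nu*_i\omega)-h(\nu)\leq sI_i(\nu)\qquad\text{for all $\nu$ and $i$.}$$
Each $I_j$ is convex and translation invariant, so it does not increase under any convolution. This has two consequences. First, admissibility constants add up when kernels are convolved. Second, if $\omega$ is $s$-admissible, then
\begin{equation}\label{eq:adm}
H(\nu|\mu)\leq sI(\nu|\mu)+H(\nu*\omega^{\otimes d}|\mu).
\end{equation}
Suppose that $\omega$ is also symmetric, and let $D_\omega(v)=H(\omega(\cdot-v)|\omega)$. We have $\mu=\mu*\omega^{\otimes d}$, and relative entropy is jointly convex and does not increase under reduction modulo $N$. So \eqref{eq:adm} gives, for every coupling of $\nu$ and $\mu$,
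\begin{equation}\label{eq:scheme}
H(\nu|\mu)\leq sI(\nu|\mu)+\E\sum_iD_\omega(V_i).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:one}]
For $t>0$, consider the discrete Gaussian measure $\gamma_t(n)=e^{-n^2/(4t)}/Z_t$ on $\Z$. It is centered, so $D_{\gamma_t}(v)=v^2/(4t)$. It is $t$-admissible by Lemma \ref{lem:gauss} below. Hence \eqref{eq:scheme} gives $H\leq tI+W_2^2/(4t)$, and we minimize over $t$. The optimality follows from \eqref{eq:KC} and Theorem \ref{thm:lower}.
\end{proof}

The measures $\gamma_t$ do not form a convolution semigroup, so the de Bruijn identity is not available. We use instead their known factorization into Bernoulli laws (see \cite{Kemp}).

\begin{lem}\label{lem:gauss}
Let $b_p$ be the law of the difference of two independent Bernoulli variables with parameter $p$. Then $b_p$ is $p(1-p)$-admissible. Moreover $\gamma_t$ is $t$-admissible, $\Var(\gamma_t)\leq2t$, and $\gamma_t\leq\sqrt2\,\gamma_{2t}$.
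\end{lem}

\begin{proof}
For positive probability vectors $\alpha,\beta$, let
$$Q(s)=\sum_x\frac{(\beta(x)-\alpha(x))^2}{(1-s)\alpha(x)+s\beta(x)}=-\frac{d^2}{ds^2}h\big((1-s)\alpha+s\beta\big).$$
Then
\begin{equation}\label{eq:green}
h\big((1-p)\alpha+p\beta\big)-(1-p)h(\alpha)-ph(\beta)=\int_0^1\big(\min(s,p)-sp\big)Q(s)\,ds .
\end{equation}
Take $\alpha=\nu$ and $\beta=\nu(\cdot-e_i)$, and call the resulting quantity $\Psi(p)$. In this case $\int_0^1Q=I_i(\nu)$.

Let $X\sim\nu$, and let $\xi,\xi'$ be Bernoulli variables with parameter $p$, all three independent. Adding $\xi e_i$ to $X$ raises the entropy by $\Psi(p)$. Subtracting $\xi'e_i$ afterwards raises it by the mutual information between $\xi'$ and $X+\xi e_i-\xi'e_i$. By data processing, this is at most the mutual information between $\xi'$ and $X-\xi'e_i$, which equals $\Psi(1-p)$. Therefore
$$h(\nu*_ib_p)-h(\nu)\leq\Psi(p)+\Psi(1-p)=\int_0^{1/2}\min(s,p,1-p)\big(Q(s)+Q(1-s)\big)ds .$$
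On $[0,1/2]$, the first factor is nondecreasing and has average $p(1-p)$. The second is nonincreasing, because $Q$ is convex. By Chebyshev's integral inequality, the right-hand side is at most $p(1-p)I_i(\nu)$.

By Poisson summation, $Z_t/\sqrt{4\pi t}=\sum_ne^{-4\pi^2n^2t}$, which decreases with $t$. This gives $\Var(\gamma_t)=4t^2\frac{d}{dt}\log Z_t\leq2t$. It also gives $Z_{2t}\leq\sqrt2Z_t$, whence $\gamma_t\leq\sqrt2\,\gamma_{2t}$. Finally, with $q=e^{-1/(4t)}$, the Jacobi triple product identity
$$\sum_{n\in\Z}q^{n^2}z^n=\prod_{j\geq1}(1-q^{2j})(1+q^{2j-1}z)(1+q^{2j-1}z^{-1})$$
shows that $\gamma_t$ is the infinite convolution of the measures $b_{p_j}$, where $p_j=q^{2j-1}/(1+q^{2j-1})$. Entropy is continuous on a finite space, so $\gamma_t$ is admissible with constant $\sum_jp_j(1-p_j)=\Var(\gamma_t)/2\leq t$.
\end{proof}

\subsection{The best constant in high dimension}

\begin{thm}\label{thm:K}
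As $d\to\infty$, both $C_d$ and $K_d$ are equal to $1-\theta_d+O\big((d\log d)^{-1/2}\big)$.
\end{thm}

\begin{proof}
Theorems \ref{thm:lower} and \ref{thm:upper} give the result for $C_d$. By \eqref{eq:KC}, only the upper bound on $K_d$ remains. Fix $N$ and a positive $\nu\neq\mu$, and let $t=W_c/(2\sqrt I)$, so that
$$tI=\frac{W_c^2}{4t}=\frac12W_c\sqrt I .$$

Suppose first that $t\geq d^{2/3}$. In this case we compare with the continuous torus. Let $\tilde\nu$ be the law of $X+U$ on $(\R/N\Z)^d$, where $X\sim\nu$ and the coordinates of $U$ are independent of $X$ and of each other, with density $(1-|u|)_+$. The same operation turns $\mu$ into the uniform measure $\tilde\mu$, so $W_2(\tilde\nu,\tilde\mu)\leq W_2(\nu,\mu)$.

The Lebesgue density of $\tilde\nu$ is the multilinear interpolation of $\nu$. Along a line in direction $i$, it is a convex combination of piecewise linear interpolations of $\nu$ along lattice lines. By convexity of the Fisher information and the identity
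$$\int_0^1\frac{(y-x)^2}{(1-s)x+sy}\,ds=(y-x)(\log y-\log x),$$
we get $I(\tilde\nu|\tilde\mu)\leq I(\nu|\mu)$. Finally, rounding to the nearest lattice point maps $\tilde\mu$ to $\mu$, and $\tilde\nu$ to $\nu*b_p^{\otimes d}$ with $p(1-p)=1/8$. By \eqref{eq:adm}, Lemma \ref{lem:gauss} and data processing,
$$H(\nu|\mu)\leq H(\tilde\nu|\tilde\mu)+\frac I8\leq\left(C_d+\frac1{16t}\right)W_c\sqrt I .$$
This is the desired bound, since $d^{-2/3}=o(w^{-2})$.

Suppose now that $t<d^{2/3}$. Here we use the linear part of the cost for short displacements, and a kernel with heavier tails for long ones. Let $\omega=(1-\frac1d)\gamma_t+\frac1d\gamma_{2t}$. By joint convexity, $D_\omega(v)\leq v^2/(4t)$. Since $\omega$ is centered and $\gamma_{2t}/d\leq\omega\leq\sqrt2\,\gamma_{2t}$, we also have
$$D_\omega(v)\leq\frac{v^2}{8t}+\log(2d).$$
Let $v_0=4d^{1/3}\sqrt{\log(2d)}\geq3$. For $v\geq v_0$, the second bound is at most $\frac34\cdot v^2/(4t)$. For $0\leq v\leq v_0$, we have $v^2\leq\frac{v_0}{v_0+1}(v+v^2)$. In both cases,
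$$D_\omega(v)\leq\left(1-\frac1{v_0+1}\right)\frac{v+v^2}{4t}.$$
By Lemma \ref{lem:mix} below, $\omega$ is admissible with constant $t(1+O(d^{-1}\log d))$. So \eqref{eq:scheme} yields
$$H(\nu|\mu)\leq\left(1-\frac1{2(v_0+1)}+O\left(\frac{\log d}{d}\right)\right)W_c\sqrt I .$$
For large $d$ the prefactor is smaller than $1-\theta_d$, which completes the proof.
\end{proof}

\begin{lem}\label{lem:mix}
For $0<p<1$, the measure $(1-p)\gamma_t+p\gamma_{2t}$ is admissible with constant $t(1+p+3h_2(p))$.
\end{lem}

\begin{proof}
Let $\alpha=\nu*_i\gamma_t$ and $\beta=\nu*_i\gamma_{2t}$. By Lemma \ref{lem:gauss},
$$(1-p)h(\alpha)+ph(\beta)-h(\nu)\leq t(1+p)I_i(\nu),$$
so it remains to bound the quantity \eqref{eq:green} by $3th_2(p)I_i(\nu)$. The Cauchy--Schwarz inequality gives $(1-s)\alpha+s\beta\geq s(1-s)(\sqrt\alpha+\sqrt\beta)^2$. Writing $\|\cdot\|$ for the $\ell^2$ norm, we see that \eqref{eq:green} is at most
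$$\|\sqrt\alpha-\sqrt\beta\|^2\int_0^1\frac{\min(s,p)-sp}{s(1-s)}\,ds=h_2(p)\,\|\sqrt\alpha-\sqrt\beta\|^2 .$$
By convexity of the squared Hellinger distance, the triangle inequality and \eqref{eq:sqrt},
$$\|\sqrt\alpha-\sqrt\nu\|^2\leq\sum_n\gamma_t(n)\big\|\sqrt{\nu(\cdot-ne_i)}-\sqrt\nu\big\|^2\leq\Var(\gamma_t)\frac{I_i(\nu)}4\leq\frac t2I_i(\nu).$$
In the same way $\|\sqrt\beta-\sqrt\nu\|^2\leq tI_i(\nu)$, and hence $\|\sqrt\alpha-\sqrt\beta\|^2\leq3tI_i(\nu)$.
\end{proof}

\begin{rmq}
With $W_2$ in place of $W_c$, the best discrete constant valid for all $N$ lies between $K_d$ and $1$, by Theorem \ref{thm:one}. We have not determined whether it also has the expansion \eqref{eq:main}.
\end{rmq}

\subsection{The cycle}

We end with the setting of \eqref{eq:CF}.

\begin{thm}
For all $N\geq2$, every probability measure $\nu$ on $\Z/N\Z$ satisfies
$$H(\nu|\mu)\leq\frac1{\sqrt3}W_2(\nu,\mu)\sqrt{I(\nu|\mu)} .$$
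Moreover, $1/2<C_1\leq K_1\leq1/\sqrt3$.
\end{thm}

\begin{proof}
Let $\rho=N\nu$. Take an optimal coupling for $W_2$, and move the mass along shortest arcs. Let $J(x)/N$ be the net mass that crosses the edge from $x$ to $x+1$, so that $\rho(x)-1=J(x)-J(x-1)$.

For an oriented edge $e$, let $m_{e,j}/N$ be the mass for which $e$ is the $j$-th step, counted from the end of its path. All of this mass ends at the same site, so $m_{e,j}\leq1$. Hence $(\sum_jm_{e,j})^2\leq\sum_j(2j-1)m_{e,j}$. Summing over oriented edges and using $v^2=\sum_{j=1}^v(2j-1)$, we get
$$\frac1N\sum_xJ(x)^2\leq W_2(\nu,\mu)^2 .$$

Next, for $u\geq0$ we have $\eta(u^2)\leq\frac2{\sqrt3}(u-1)(u^2-1)$. Indeed, both sides vanish at $u=1$, and their derivatives have the sign of $u-1$ and satisfy
$$|4u\log u|\leq4\sqrt u\,|u-1|\leq\frac2{\sqrt3}(3u+1)|u-1| .$$
Taking $u=\sqrt{\rho(x)}$ and summing by parts, we obtain
$$H(\nu|\mu)=\frac1N\sum_x\eta(\rho(x))\leq\frac2{\sqrt3\,N}\sum_xJ(x)\big(\sqrt{\rho(x)}-\sqrt{\rho(x+1)}\big).$$
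The Cauchy--Schwarz inequality and \eqref{eq:sqrt} give the first claim, and hence $K_1\leq1/\sqrt3$.

By \eqref{eq:KC}, it remains to show that $C_1>1/2$. On $\R/2\pi\Z$, consider the density $\rho=1+g$, where $g(x)=\epsilon\cos x+b\epsilon^2\cos2x$ and $\epsilon$ is small. Let $\Phi$ be the primitive of $g$ with mean zero. The map $x\mapsto x+\Phi(x)$ sends $\rho\mu$ to $\mu$, and its cost is $\int\Phi^2(1+\Phi')\,d\mu=\int\Phi^2d\mu$. Thus
$$W_2^2\leq\frac{\epsilon^2}2\left(1+\frac{b^2}4\epsilon^2\right).$$
Expanding $\eta(1+g)$ and $(g')^2/(1+g)$ to fourth order in $\epsilon$ gives
\begin{align*}
H&=\frac{\epsilon^2}4\left(1+\Big(b^2-\frac b2+\frac18\Big)\epsilon^2+o(\epsilon^2)\right),\\
I&=\frac{\epsilon^2}2\left(1+\Big(4b^2-\frac{3b}2+\frac14\Big)\epsilon^2+o(\epsilon^2)\right).
\end{align*}
Therefore
$$\frac H{W_2\sqrt I}\geq\frac12\left(1+\Big(\frac b4-\frac{9b^2}8\Big)\epsilon^2+o(\epsilon^2)\right).$$
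For $b=1/9$ we have $b/4-9b^2/8=1/72$, so the ratio exceeds $1/2$ when $\epsilon$ is small.
\end{proof}

\end{document}
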